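\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xin}{X_{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Distributed Greedy Selection of Scalar Gaussian Sensors Nearly Meets the Colouring Bound on Almost Every Graph}
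\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ agents that choose strategies greedily, each seeing only the choices of its in-neighbours in an acyclic graph. Gharesifard and Smith showed that the worst-case approximation ratio is at most $\chi/n$, where $\chi$ is the chromatic number. On almost every graph this is of order $1/\log n$, while the best general guarantee is of order $(\log n)/n$. We close this gap, up to one logarithm, for nonnegative combinations of coverage functions and information gains of linear Gaussian sensors with a fixed number $q$ of measurements per strategy. With high probability, an Erd\H{o}s--R\'enyi graph with edge probability $p$ gives the ratio $\Omega(p/(q\log^2 n))$ simultaneously for all such objectives, all strategy sets and all orders of the agents. The state dimension and the signal-to-noise ratio are unrestricted. If the signal-to-noise ratio is also bounded and $n^{-a}\le p\le 1/2$ for a fixed $a<1$, then the worst-case ratio over this class is $\Theta(\chi/n)$. These results follow from a lower bound that holds on every graph, which also yields a spectral guarantee independent of $q$. Some structure in the objective is necessary: for $p\le1/2$, the worst-case ratio over all monotone submodular functions is $O((\log n)/n)$.
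\end{abstract}

\section{Introduction}\label{sec:intro}

Teams of sensors are often coordinated by a sequential greedy rule, in which each agent takes the action that adds most to what has been selected so far. For a monotone submodular objective this yields half of the optimum~\cite{FNW}, but every agent has to know all earlier selections. Gharesifard and Smith~\cite{GS} asked what remains of this guarantee when each of $n$ agents knows only the selections of its in-neighbours in a directed acyclic graph $\G$. Their motivating tasks were sensor coverage, information gathering and facility location. They bounded the worst-case ratio from below using the clique number $\omega(\G)$, and from above by $\chi(\G)/n$. In their coverage simulations on random graphs, performance was strongly correlated with a colouring bound.

The best general guarantee is $1/(1+\alpha^*(\G))$, due to Grimsman, Ali, Hespanha and Marden~\cite{GAHM}; see~\cite{DGS} for a recent survey. Here $\alpha^*(\G)$ is the least total weight of a fractional cover of the agents by cliques, so the guarantee never exceeds $\omega(\G)/n$. On a uniformly random graph it is of order $(\log n)/n$, which is hardly better than the ratio $1/n$ available without any information. The colouring bound for the same graph is of order $1/\log n$.

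For arbitrary submodular functions the smaller figure is correct. For coverage functions the larger one is correct, because the agents who believe that they are the first to cover a given point form an independent set. This leaves the Gaussian information gain, or log-determinant, which is a standard objective in sensor selection and estimation~\cite{DGS,GKHM}. For this objective a small independence number is not enough (Remark~\ref{rem:alpha}), and to our knowledge no worst-case guarantee better than that of~\cite{GAHM} was known on a typical graph. The additive bounds of Corah and Michael~\cite{CM} are of a different kind, since they depend on the pairwise redundancies of the instance.

The closest earlier results concern the minrank of random graphs. Golovnev, Regev and Weinstein~\cite{GRW} determined its order over small finite fields, and Alon, Balla, Gishboliner, Mond and Mousset~\cite{ABGMM} did so over all fields. Their theorems say that if vectors are placed on the vertices of a uniformly random graph, each outside the span of its neighbours' vectors, then the dimension is $\Omega(n/\log n)$. This can be read as a noiseless statement about agents who see all of their neighbours. The proofs count exact zero patterns of low-rank matrices. With noise there need be neither exact zeros nor low rank, and in our problem an agent sees only earlier neighbours. We therefore use a different method.

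\paragraph*{Statement of Contributions}
We consider objectives built from coverage functions and Gaussian information gains, with at most $q$ scalar measurements per strategy in each Gaussian term and signal-to-noise ratio at most $s\in(0,\infty]$. Put
\begin{equation}\label{eq:ell}
\ell=\log\big(2+\min\{s,n\}\big).
\end{equation}
We first introduce a graph parameter $\kappa_q(\G)$, defined by a matrix form of the expander mixing inequality, and prove that the greedy algorithm has ratio $\Omega(1/(\kappa_q(\G)\ell))$ on every graph (Theorem~\ref{thm:main}). This gives a guarantee in terms of eigenvalues that holds for all $q$ and needs no cliques. We then show that an Erd\H{o}s--R\'enyi graph has $\kappa_q=O(q\log n/p)$ with high probability, under every ordering of its vertices (Theorem~\ref{thm:random}). The resulting ratio $\Omega(p/(q\ell\log n))$ holds even when the sensors, the strategy sets and the order are chosen with full knowledge of the graph. For fixed $q$ and $n^{-a}\le p\le1/2$ with $a<1$, it matches the colouring bound up to a constant when $s$ is bounded, and up to $O(\log n)$ for all $s$ (Corollary~\ref{cor:tight}). Finally, we verify that no such guarantee holds for general submodular functions. We do not determine the correct order when $q$ or $s$ is unbounded.

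\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $\log^+x=\max\{\log x,0\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change. For a set function $f$ we write $\Delta(x|S)=f(S\cup\{x\})-f(S)$. All our objectives satisfy $f(\emptyset)=0$ and are monotone and submodular, that is, $\Delta(x|S)$ is nonnegative and nonincreasing in $S$.

Matrices are real, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm. For a family of matrices $Q_j$ we write $Q_W=\sum_{j\in W}Q_j$. Given $d\times d$ matrices $B\succ0$ and $Q\succeq0$, let $\lambda_k(Q;B)$ be the $k$th largest eigenvalue of $B^{-1}Q$, and let it be zero for $k>d$. The Courant--Fischer theorem gives, for $k\le d$,
\begin{equation}\label{eq:cf}
\lambda_k(Q;B)=\max_{\dim\U=k}\ \min_{0\ne u\in\U}\frac{u^\top Qu}{u^\top Bu}.
\end{equation}
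The gain of $Q$ over $B$ is
\[
\Phi(B,Q)=\log\det(B+Q)-\log\det B=\sum_k\log\big(1+\lambda_k(Q;B)\big).
\]
If $Q=AA^\top$, then $\Phi(B,Q)=\log\det(I+A^\top B^{-1}A)$. The gain is nondecreasing in $Q$, nonincreasing in $B$, and satisfies the chain rule
\[
\Phi(B,Q+Q')=\Phi(B,Q)+\Phi(B+Q,Q').
\]

\begin{lemma}\label{lem:prior}
Let $H,B\succ0$ and $Y,Q\succeq0$, where $Q$ has rank at most $q$. Then
\[
\Phi(H+Y,Q)\le\Phi(B+Y,Q)+\sum_{k\le q}\log^+\lambda_k(B;H).
\]
\end{lemma}
\begin{IEEEproof}
Assume $Q\neq0$. Restrict all four quadratic forms to the span of the eigenvectors of $(H+Y)^{-1}Q$ with nonzero eigenvalue. The left side is unchanged, and by~\eqref{eq:cf} the right side does not increase. We may therefore assume $d\le q$. Diagonalizing the forms $H$ and $B$ simultaneously gives $Z\succeq0$ with $H+Z\succeq B$ and $\Phi(H,Z)=\sum_k\log^+\lambda_k(B;H)$. Hence
\[
\Phi(H+Y,Q)\le\Phi(H+Y,Z)+\Phi(H+Y+Z,Q)\le\Phi(H,Z)+\Phi(B+Y,Q).
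\]
\end{IEEEproof}

We write $\Ent$ for Shannon entropy and $\KL$ for relative entropy. Section~\ref{sec:random} uses three standard facts.
\begin{enumerate}
\item \emph{Gibbs principle:} on a finite probability space $(\Omega,\nu_0)$, every function $\phi$ satisfies $\log\E_{\nu_0}\mathrm e^{\phi}=\max_\nu\,[\E_\nu\phi-\KL(\nu\|\nu_0)]$.
\item \emph{Pinsker's inequality:} if $|\phi|\le1$, then $\KL(\nu\|\nu_0)\ge\frac12(\E_\nu\phi-\E_{\nu_0}\phi)^2$.
\item \emph{Grothendieck's inequality}, with a constant below two~\cite{Kri}: for unit vectors $u_i,v_j$, the matrix $(\frac12\langle u_i,v_j\rangle)_{i,j}$ is a convex combination of matrices $(a_ib_j)_{i,j}$ with $a_i,b_j\in\{-1,1\}$.
\end{enumerate}

\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{GS}. The agents are $V=\{1,\dots,n\}$, with $n\ge2$. They have finite, nonempty, disjoint strategy sets $X_i$, and the objective $f$ is defined on the subsets of $X=\bigcup_iX_i$. The information graph $\G=(V,E)$ has only edges $(j,i)$ with $j<i$. Let $\Nn(i)$ be the set of in-neighbours of $i$ and let $\Xin(i)=\{x_j:j\in\Nn(i)\}$. The greedy algorithm selects
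\begin{equation}\label{eq:greedy}
x_i\in\argmax_{x\in X_i}\Delta\big(x\,|\,\Xin(i)\big),\qquad i=1,\dots,n,
\end{equation}
with ties broken arbitrarily. An \emph{ordering} of an undirected graph $\Hh$ is an information graph obtained by numbering its vertices and directing every edge towards the larger number.

\subsection{Sensing Objectives}

\begin{example}[Linear Gaussian sensors]
Let the unknown state be $\theta\sim N(0,\Sigma)$ in $\real^d$. Strategy $x$ observes $C_x\theta+w_x\in\real^q$, where the noises $w_x\sim N(0,\Sigma_x)$ are nondegenerate and independent of each other and of $\theta$. Put $Q_x=\Sigma^{1/2}C_x^\top\Sigma_x^{-1}C_x\Sigma^{1/2}$. Twice the mutual information between $\theta$ and the observations in $S$ equals
\begin{equation}\label{eq:logdet}
f(S)=\log\det\Big(I+\sum_{x\in S}Q_x\Big).
\end{equation}
The matrix $Q_x$ has rank at most $q$, and $\|Q_x\|$ is the signal-to-noise ratio of $x$. Scalar sensors have $q=1$.
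\end{example}

Let $q\in\{1,2,\dots,\infty\}$ and $s\in(0,\infty]$, where an infinite value means that there is no restriction. The class $\F_{q,s}$ consists of the nonnegative linear combinations, and their pointwise limits, of
\begin{enumerate}
\item functions~\eqref{eq:logdet} in any dimension $d$, with $Q_x\succeq0$ of rank at most $q$ and norm at most $s$; and
\item elementary coverage functions $S\mapsto\min\{1,|S\cap T|\}$, where $T\subseteq X$.
\end{enumerate}
The second kind generates all weighted coverage and facility location functions, including the disk coverage objective of~\cite{GS}. The rank bound applies to each term separately, so a strategy may observe any number of independent targets. The class $\F_{1,\infty}$ also contains the rank function of every family of real vectors.

\begin{problem}[Sensing with limited information]\label{problem}
Determine $\gamma_{q,s}(\G)$, the infimum of $f(x_1,\dots,x_n)/f(x_1^*,\dots,x_n^*)$ over all strategy sets, all nonzero $f\in\F_{q,s}$ and all outcomes of~\eqref{eq:greedy}. Here $(x_1^*,\dots,x_n^*)$ maximizes $f$ over $X_1\times\dots\times X_n$.
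\end{problem}

The graph is fixed before the instance is chosen. This matters in applications, where the positions of the agents influence both their links and their measurements.

As in~\cite{GAHM}, monotonicity, submodularity and~\eqref{eq:greedy} give
\begin{equation}\label{eq:basic}
f(x_1^*,\dots,x_n^*)\le f(x_1,\dots,x_n)+\sum_{i}\Delta\big(x_i^*|\Xin(i)\big)\le f(x_1,\dots,x_n)+\sum_{i}\Delta\big(x_i|\Xin(i)\big).
\end{equation}
It remains to compare the last sum, which is the total gain that the agents perceive, with the value that they obtain.

\section{The sequential distributed greedy algorithm: lower bound}\label{sec:lower}

\begin{definition}[Mixing number]\label{def:kappa}
The number $\kappa_q(\G)$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:mix}
\sum_{j<i}\tr(P_iR_j)\le\kappa\Big(\sum_{(j,i)\in E}\tr(P_iR_j)+\sum_i\tr P_i+\sum_j\tr R_j\Big)
\end{equation}
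for all matrices $0\preceq P_i,R_j\preceq I$ of rank at most $q$ and of any common size.
\end{definition}

Since $\tr(P_iR_j)\le\tr P_i$, we have $\kappa_q(\G)\le n$. For $1\times1$ matrices with entries in $\{0,1\}$, inequality~\eqref{eq:mix} says that a large set of agents sends many edges to any large set of later agents. Until the end of the proof of Theorem~\ref{thm:main} we fix $q$ and write
\[
\kappa=\kappa_q(\G),\qquad\eps=\frac1{6\kappa}.
\]
Our first lemma concerns measurements that are each small relative to a reference. It bounds the number of directions that are well measured by an agent's predecessors but poorly measured by its in-neighbours.

\begin{lemma}\label{lem:count}
Let $0\prec B_1\preceq\dots\preceq B_n$, and let $M_j$ have rank at most $q$ and satisfy $0\preceq M_j\preceq\eps B_j$. For each $i$, let $\U_i$ be a subspace of dimension $r_i\le q$ such that every $u\in\U_i$ satisfies
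\begin{equation}\label{eq:blind}
\sum_{j<i}u^\top M_ju\ge\frac12u^\top B_iu,\qquad
\sum_{j\in\Nn(i)}u^\top M_ju\le\frac\eps2u^\top B_iu.
\end{equation}
Then $\sum_ir_i\le4\kappa\sum_j\tr(B_j^{-1}M_j)$.
\end{lemma}
\begin{IEEEproof}
Put $B_0=0$. Let $K_i$ be the $nd\times d$ matrix whose $k$th block is $(B_k-B_{k-1})^{1/2}$ for $k\le i$ and zero for $k>i$. Then $K_i^\top K_j=B_j$ whenever $j\le i$. Let the columns of $U_i$ be a basis of $\U_i$ with $U_i^\top B_iU_i=I$, and define
\[
P_i=K_iU_iU_i^\top K_i^\top,\qquad R_j=\eps^{-1}K_jB_j^{-1}M_jB_j^{-1}K_j^\top.
\]
The matrix $P_i$ is an orthogonal projection of rank $r_i$. Since $K_jB_j^{-1/2}$ is an isometry, $R_j$ has the same nonzero eigenvalues as $\eps^{-1}B_j^{-1}M_j$. Thus~\eqref{eq:mix} applies. For $j<i$ we have $\tr(P_iR_j)=\eps^{-1}\tr(U_i^\top M_jU_i)$. With $r=\sum_ir_i$ and $\tau=\sum_j\tr(B_j^{-1}M_j)$, inequalities~\eqref{eq:mix} and~\eqref{eq:blind} give
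\[
\frac r{2\eps}\le\kappa\Big(\frac r2+r+\frac\tau\eps\Big).
\]
Substituting $\eps=1/(6\kappa)$ yields $r\le4\kappa\tau$.
\end{IEEEproof}

For the next two lemmas, let $Q_1,\dots,Q_n\succeq0$ have rank at most $q$, and put
\[
\Lambda_i=I+Q_{\Nn(i)},\qquad\lambda_{ik}=\lambda_k(Q_i;\Lambda_i),\qquad F=\Phi(I,Q_V).
\]
Agent $i$ perceives the gain $\sum_k\log(1+\lambda_{ik})$, and the team obtains $F$. We treat moderate and very large $\lambda_{ik}$ separately.

\subsection{Moderate Gains}

We build a reference that absorbs each measurement only to the extent allowed by Lemma~\ref{lem:count}. Its growth is controlled by a determinant potential, as in online row sampling~\cite{CMP}.

\begin{lemma}\label{lem:small}
We have $\displaystyle\sum_{i,k}\frac{\lambda_{ik}}{1+\lambda_{ik}}\le19\kappa F$.
\end{lemma}
\begin{IEEEproof}
Let $A_j=Q_j^{1/2}$. Starting from $B_1=I$, define
\[
M_j=\eps A_j(I+A_jB_j^{-1}A_j)^{-1}A_j,\qquad B_{j+1}=B_j+M_j.
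\]
Write $\mu_{jk}=\lambda_k(Q_j;B_j)$ and $t_j=\sum_k\mu_{jk}/(1+\mu_{jk})$. The eigenvalues of $B_j^{-1}M_j$ are $\eps\mu_{jk}/(1+\mu_{jk})$. Hence $M_j\preceq\eps B_j$ and $\tr(B_j^{-1}M_j)=\eps t_j$. Also $M_j\preceq\eps Q_j$, so $M_j$ has rank at most $q$ and $\log\det B_{n+1}\le F$. Since $\log(1+x)\ge x/(1+\eps)$ on $[0,\eps]$,
\begin{equation}\label{eq:tsum}
\sum_jt_j\le\frac{1+\eps}{\eps}\sum_j\Phi(B_j,M_j)\le7\kappa F.
\end{equation}

Let $m_i$ be the number of indices $k$ with $\lambda_k(B_i;\Lambda_i)>2$, and let $r_i=\min\{q,m_i\}$. There is a subspace $\U_i$ of dimension $r_i$ on which $u^\top\Lambda_iu\le\frac12u^\top B_iu$. It satisfies~\eqref{eq:blind}, because
\[
\sum_{j<i}M_j=B_i-I\succeq B_i-\Lambda_i,\qquad M_{\Nn(i)}\preceq\eps\Lambda_i.
\]
Lemma~\ref{lem:count} therefore gives $\sum_ir_i\le\frac23\sum_jt_j$.

On a subspace of codimension $m_i$ we have $u^\top B_iu\le2u^\top\Lambda_iu$. Intersecting it with a maximizing subspace in~\eqref{eq:cf} shows that $\lambda_{i,k+m_i}\le2\mu_{ik}$ for all $k\geq1$. At most $q$ of the $\lambda_{ik}$ are nonzero for each $i$, so
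\[
\sum_k\frac{\lambda_{ik}}{1+\lambda_{ik}}\le r_i+2t_i.
\]
Summing over $i$ and using~\eqref{eq:tsum} gives the bound $\frac83\cdot7\kappa F\le19\kappa F$.
\end{IEEEproof}

\subsection{Large Gains}

The reference above grows too slowly to follow very accurate measurements. To handle these, we split the agents into an earlier and a later half, and weaken the earlier measurements until none dominates. Capping leverage scores by reweighting is an idea of Cohen et al.~\cite{CLMMPS}. We choose the weights by a penalized determinant minimization, so that the cost of weakening is bounded in terms of the objective.

\begin{lemma}\label{lem:large}
With $h=\lceil\log_2n\rceil$, we have $\displaystyle\sum_{i,k}\log\big(1+2^{-h}\eps\lambda_{ik}\big)\le(1+6\kappa h)F$.
\end{lemma}
\begin{IEEEproof}
We prove the following statement by induction on $h\ge0$. For every $W\subseteq V$ with $|W|\le2^h$, every $B\succ0$ and all $Q_j\succeq0$ of rank at most $q$,
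\begin{equation}\label{eq:ind}
\sum_{i\in W}\Phi\big(B+\eps^{-1}Q_{\Nn(i)\cap W},\,2^{-h}Q_i\big)\le(1+6\kappa h)\,\Phi(B,Q_W).
\end{equation}
The lemma follows by taking $W=V$, $B=I$ and the matrices $\eps Q_j$. The case $h=0$ is an equality. For $h\ge1$, split $W$ into sets $J$ and $K$ of size at most $2^{h-1}$, with all of $J$ preceding all of $K$. Put $b=1+6\kappa(h-1)$.

\emph{Step 1: weakening the earlier measurements.}
For $j\in J$ let $A_j=Q_j^{1/2}$. Given matrices $0\prec D_j\preceq I$, put
\[
M_j=A_jD_jA_j\preceq Q_j,\qquad\pi=-\sum_{j\in J}\log\det D_j\ge0.
\]
Choose the $D_j$ to minimize $\Phi(B,M_J)+\eps\pi$. A minimizer exists, since this function is continuous and tends to infinity as any $D_j$ becomes singular. Comparison with $D_j=I$ gives
\begin{equation}\label{eq:pen}
\Phi(B,M_J)+\eps\pi\le\Phi(B,Q_J)\le\Phi(B,Q_W).
\end{equation}
Let $B'=B+M_J$. For a unit vector $z$, replace one $D_j$ by $D_j^{1/2}(I-\theta zz^\top)D_j^{1/2}$, which is feasible for $0\le\theta<1$. The derivative of the objective at $\theta=0$ is nonnegative, so
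\[
z^\top D_j^{1/2}A_j(B')^{-1}A_jD_j^{1/2}z\le\eps.
\]
As $z$ is arbitrary, $M_j\preceq\eps B'$ for every $j\in J$.

\emph{Step 2: the earlier agents.}
For any $H\succ0$ and $\theta>0$,
\[
\Phi(H,\theta Q_j)\le\log\det\big(D_j^{-1}+\theta A_jH^{-1}A_j\big)=\Phi(H,\theta M_j)-\log\det D_j.
\]
An agent in $J$ has no in-neighbour in $K$. By the monotonicity of $\Phi$ and the induction hypothesis, the terms of~\eqref{eq:ind} indexed by $J$ sum to at most
\begin{equation}\label{eq:early}
\pi+\sum_{j\in J}\Phi\big(B+\eps^{-1}M_{\Nn(j)\cap J},\,2^{1-h}M_j\big)\le\pi+b\,\Phi(B,M_J).
\end{equation}

\emph{Step 3: the later agents.}
For $i\in K$ put
\[
H_i=B+\eps^{-1}Q_{\Nn(i)\cap J},\qquad Y_i=\eps^{-1}Q_{\Nn(i)\cap K},\qquad z_i=\sum_{k\le q}\log^+\lambda_k(B';2H_i).
\]
Doubling both arguments of $\Phi$ leaves it unchanged. Hence Lemma~\ref{lem:prior} gives
\[
\Phi(H_i+Y_i,2^{-h}Q_i)\le\Phi(2H_i+Y_i,2^{1-h}Q_i)\le\Phi(B'+Y_i,2^{1-h}Q_i)+z_i.
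\]
By the induction hypothesis, the terms of~\eqref{eq:ind} indexed by $K$ sum to at most
\begin{equation}\label{eq:late}
b\,\Phi(B',Q_K)+\sum_{i\in K}z_i.
\end{equation}

\emph{Step 4: bounding the $z_i$.}
For $t\ge1$, let $r_i(t)$ be the number of $k\le q$ with $\lambda_k(B';2H_i)>t$. Then $z_i=\int_1^\infty r_i(t)\,dt/t$. Put $B(t)=tB+M_J\succeq B'$. There is a subspace $\U_i$ of dimension $r_i(t)$ on which $2t\,u^\top H_iu\le u^\top B(t)u$. Since $B\preceq H_i$ and $M_{\Nn(i)\cap J}\preceq\eps H_i$, every $u\in\U_i$ satisfies
\[
u^\top M_Ju\ge\frac12u^\top B(t)u,\qquad u^\top M_{\Nn(i)\cap J}\,u\le\frac\eps2u^\top B(t)u.
\]
Step~1 gives $M_j\preceq\eps B(t)$. Apply Lemma~\ref{lem:count} with all references equal to $B(t)$, with $M_j=0$ for $j\notin J$, and with $\U_i=\{0\}$ for $i\notin K$. Writing $\mu_k=\lambda_k(M_J;B)$, we obtain
\[
\sum_{i\in K}r_i(t)\le4\kappa\tr\big(B(t)^{-1}M_J\big)=4\kappa\sum_k\frac{\mu_k}{t+\mu_k}.
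\]
Since $\int_1^\infty\frac{\mu}{t(t+\mu)}\,dt=\log(1+\mu)$, it follows that $\sum_{i\in K}z_i\le4\kappa\,\Phi(B,M_J)$.

Now add~\eqref{eq:early} and~\eqref{eq:late}. The chain rule and~\eqref{eq:pen} give, respectively,
\[
\Phi(B,M_J)+\Phi(B',Q_K)\le\Phi(B,Q_W),\qquad\pi+4\kappa\,\Phi(B,M_J)\le6\kappa\,\Phi(B,Q_W).
\]
The left side of~\eqref{eq:ind} is thus at most $(b+6\kappa)\Phi(B,Q_W)$, which completes the induction.
\end{IEEEproof}

\subsection{A Guarantee for Every Graph}

\begin{theorem}\label{thm:main}
Consider Problem~\ref{problem} on any information graph $\G$, with $q$ and $s$ finite or infinite and $\ell$ as in~\eqref{eq:ell}. Every $f\in\F_{q,s}$ and every profile $(x_1,\dots,x_n)$ satisfy
\begin{equation}\label{eq:over}
\sum_i\Delta\big(x_i|\Xin(i)\big)\le C\kappa_q(\G)\,\ell\,f(x_1,\dots,x_n).
\end{equation}
Consequently,
\[
\gamma_{q,s}(\G)\ge\frac c{\kappa_q(\G)\,\ell}.
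\]
\end{theorem}
\begin{IEEEproof}
Inequality~\eqref{eq:over} is preserved by nonnegative combinations and limits, so it suffices to check the two kinds of generators.

For an elementary coverage function, the agents with marginal reward one form an independent set $W$. Taking the scalars $P_i=R_i=1$ on $W$ and zero elsewhere in~\eqref{eq:mix} gives $\binom{|W|}2\le2\kappa|W|$, so $|W|\le5\kappa$. If $W$ is nonempty, the profile has value one. This proves~\eqref{eq:over} in this case.

For a function~\eqref{eq:logdet}, put $Q_i=Q_{x_i}$. For $\Gamma\ge1$ and $\lambda\ge0$ we have
\begin{equation}\label{eq:scalar}
\min\{\log(1+\lambda),\log\Gamma\}\le(1+\log\Gamma)\frac\lambda{1+\lambda}.
\end{equation}
Indeed, if $1+\lambda\le\Gamma$ then $(1+\lambda)\log(1+\lambda)\le\lambda+\lambda\log\Gamma$, and for larger $\lambda$ only the right side of~\eqref{eq:scalar} increases.

If $s\le n$, take $\Gamma=1+s$. Since $\lambda_{ik}\le s$, Lemma~\ref{lem:small} gives
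\[
\sum_{i,k}\log(1+\lambda_{ik})\le19\kappa\big(1+\log(1+s)\big)F.
\]
If $s>n$, take $h=\lceil\log_2n\rceil$ and $\Gamma=2^h/\eps\le12n^2$, and use
\[
\log(1+\lambda)\le\log(1+\lambda/\Gamma)+\min\{\log(1+\lambda),\log\Gamma\}.
\]
Lemmas~\ref{lem:small} and~\ref{lem:large} then give
\[
\sum_{i,k}\log(1+\lambda_{ik})\le\Big(1+6\kappa h+19\kappa\big(1+\log(12n^2)\big)\Big)F.
\]
In both cases the bound is at most $C\kappa\ell F$. The last assertion follows from~\eqref{eq:basic}.
\end{IEEEproof}

\begin{corollary}[Spectral guarantee]\label{cor:spectral}
Let $\Hh$ be an undirected graph whose adjacency matrix satisfies $\|A-\frac{\bar d}n\mathbf 1\mathbf 1^\top\|\le\mu$, where $0<\bar d\le n$ and $\mu\ge1$. Then every ordering $\G$ of $\Hh$ satisfies
\[
\gamma_{\infty,s}(\G)\ge\frac{c\,\bar d}{n\mu\,\ell\log n}.
\]
\end{corollary}
\begin{IEEEproof}
Let $T$ be the strictly lower triangular part of $\mathbf 1\mathbf 1^\top-(n/\bar d)A$ in the given ordering. Repeatedly halving the index set writes $T$ as a sum of $h=\lceil\log_2n\rceil$ matrices. Each of them consists of submatrices of $\mathbf 1\mathbf 1^\top-(n/\bar d)A$ that lie in disjoint rows and disjoint columns. Hence $\|T\|\le hn\mu/\bar d$. For $0\preceq P_i,R_j\preceq I$,
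\begin{align*}
\sum_{j<i}\tr(P_iR_j)-\frac n{\bar d}\sum_{(j,i)\in E}\tr(P_iR_j)
&\le\|T\|\Big(\sum_i\tr P_i^2\Big)^{1/2}\Big(\sum_j\tr R_j^2\Big)^{1/2}\\
&\le\|T\|\Big(\sum_i\tr P_i+\sum_j\tr R_j\Big).
\end{align*}
Thus $\kappa_\infty(\G)\le hn\mu/\bar d$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

A uniformly random graph satisfies the hypothesis with $\bar d=n/2$ and $\mu=O(\sqrt n)$, with probability tending to one~\cite{FK}. This gives the ratio $\Omega(1/(\sqrt n\log^2n))$ for Gaussian sensors of every dimension and accuracy. Alon's triangle-free graphs~\cite{Alon} have $\bar d=\Theta(n^{2/3})$ and $\mu=\Theta(n^{1/3})$. They give the ratio $\Omega(n^{-2/3}/\log^2n)$, whereas the guarantee of~\cite{GAHM} for them is below $2/n$.

\section{Lower bounds on random graphs}\label{sec:random}

Let $G(n,p)$ be the undirected random graph in which each edge is present independently with probability $p$. To improve on the spectral estimate, we show that its edges capture their share of the sum in~\eqref{eq:mix} for all choices of rank-one matrices at once.

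\subsection{A Sampling Inequality}

The estimate we need is of restricted isometry type. Related estimates with additional logarithms appear in~\cite{RV,HR}, and in~\cite{FS} for matrices of inner products. For Fourier-type matrices, Burstein, Iosevich and Krause~\cite{BIK} recently removed a logarithm from these bounds by an entropy argument. We claim no new result on restricted isometries, but we need a version for general convex hulls with an exponential tail, and so we give a proof. It combines two familiar devices: conditioning for as long as an entropy decreases, as in~\cite{RT}, and treating the first- and second-order increments of a square separately, as in the chaining arguments of Talagrand and Rudelson (see~\cite{Tal}).

In the next two lemmas, $L,N\ge2$ are integers, $m\le2^L$, and $\mathcal Y$ is the convex hull of at most $N$ points of $[-1,1]^m$. Products and powers of vectors are taken coordinatewise.

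\begin{lemma}\label{lem:signs}
For $\xi\in\{-1,1\}^m$, let $\Xi(\xi)=\max_{y\in\mathcal Y}\big[\langle\xi,y^2\rangle-\frac12\|y\|^2\big]$. If $\xi$ is uniformly distributed, then $\E\exp(\Xi/300)\le N^{4L}$.
\end{lemma}
\begin{IEEEproof}
Let $\nu$ be any law of $\xi$, let $\eta$ be its relative entropy with respect to the uniform law, and put $T=4L\log N+\eta$. By the Gibbs principle it suffices to show $\E_\nu\Xi\le300T$. All expectations below are under $\nu$. Fix a maximizer $y=y(\xi)$ and put $\beta=\E\|y\|^2$. Let $Z$ be a random variable, taking values among the points that generate $\mathcal Y$, with $\E[Z|\xi]=y$.

\emph{Step 1: an entropy bound.}
Let $\Pp$ be a partition of the support of $\nu$, and let $g$ be a random vector that is constant on its cells. Then
\begin{equation}\label{eq:entropy}
\E\langle\xi,g\rangle\le\sqrt{2\big(\Ent(\Pp)+\eta\big)\,\E\|g\|^2}.
\end{equation}
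Indeed, on a cell $S$ the Gibbs principle and $\cosh x\le\mathrm e^{x^2/2}$ give, for every $\theta>0$,
\[
\theta\,\E\big[\langle\xi,g\rangle\,\big|\,S\big]\le\KL\big(\nu(\cdot|S)\,\|\,\text{uniform}\big)+\tfrac12\theta^2\|g(S)\|^2.
\]
The relative entropies average to $\Ent(\Pp)+\eta$. Averaging and optimizing over $\theta$ proves~\eqref{eq:entropy}.

\emph{Step 2: a sequence of partitions.}
Put $\sigma_k=2^{-k}/L$ for $k=0,\dots,L$. Starting from the trivial partition $\Pp_{-1}$, obtain $\Pp_k$ from $\Pp_{k-1}$ as follows. Suppose that for some current cell $S$, coordinate $e$, number $r>0$ and choice of sign, the event
\[
S'=\big\{\xi\in S:\ \pm\big(y_e-\E[y_e|S]\big)\ge r\big\}
\]
has conditional probability $\rho>\exp(1-r^2/\sigma_k)$. Then $0<\rho<1$, and we split $S$ into $S'$ and $S\setminus S'$. Repeat until no split is possible. The process stops because the support of $\nu$ is finite.

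A split increases the entropy of the partition by at most
\[
\nu(S)\,\rho\log(\mathrm e/\rho)\le\nu(S)\,\rho r^2/\sigma_k.
\]
It decreases the conditional entropy of $Z$ given the partition by at least
\[
\nu(S)\,\rho\,\KL\big(\mathrm{law}(Z|S')\,\|\,\mathrm{law}(Z|S)\big)\ge\nu(S)\,\rho r^2/2,
\]
where we applied Pinsker's inequality to $Z_e$. Let $a_k$ be the total decrease during stage $k$. Then $\sum_ka_k\le\log N$ and $\Ent(\Pp_k)\le2\sum_{l\le k}a_l/\sigma_l$. Therefore
\begin{equation}\label{eq:budget}
\sum_{k=0}^L\sigma_k\Ent(\Pp_k)\le4\log N.
\end{equation}
Put $\bar y_k=\E[y|\Pp_k]$. At the end of stage $k$, the probability on each cell that $|y_e-\bar y_{k,e}|\ge r$ is at most $2\exp(1-r^2/\sigma_k)$. Integration gives, for all integers $l\ge1$,
\begin{equation}\label{eq:moments}
\E\big[(y_e-\bar y_{k,e})^{2l}\,\big|\,\Pp_k\big]\le6\,l!\,\sigma_k^l.
\end{equation}

\emph{Step 3: summing the increments.}
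For $k<L$, put $w_k=\bar y_{k+1}-\bar y_k$ and $g_k=\bar y_{k+1}^2-\bar y_k^2=2\bar y_kw_k+w_k^2$. By Jensen's inequality, \eqref{eq:moments} also holds with $w_{k,e}$ in place of $y_e-\bar y_{k,e}$. Let $R_k=2L\sigma_k=2^{1-k}$. Every real $w$ satisfies $w^4\le R_kw^2+R_k^2(w^2/R_k)^L$. Since $L!\le L^L$, we obtain
\[
\E w_{k,e}^4\le R_k\,\E w_{k,e}^2+6R_k^2\,2^{-L}.
\]
Using $g_{k,e}^2\le8\bar y_{k,e}^2w_{k,e}^2+2w_{k,e}^4$ and $m\le2^L$, it follows that
\[
\E\|g_k\|^2\le48\sigma_k\beta+4L\sigma_k\,\E\|w_k\|^2+12R_k^2.
\]
The $w_k$ are martingale differences, so $\sum_k\E\|w_k\|^2\le\beta$. Hence
\[
\sum_{k<L}\frac{\E\|g_k\|^2}{\sigma_k}\le52L\beta+96L\le96L(\beta+1).
\]
By~\eqref{eq:budget}, $\sum_{k<L}\sigma_k(\Ent(\Pp_{k+1})+\eta)\le2T/L$. Now~\eqref{eq:entropy} and the Cauchy--Schwarz inequality give
\[
\sum_{k<L}\E\langle\xi,g_k\rangle\le\sqrt{384\,T(\beta+1)}.
\]
Two terms remain. Since $\Ent(\Pp_0)\le4L\log N$ and $|\bar y_{0,e}|\le1$, inequality~\eqref{eq:entropy} gives $\E\langle\xi,\bar y_0^2\rangle\le\sqrt{2T\beta}$. By Cauchy--Schwarz and~\eqref{eq:moments},
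\[
\E\langle\xi,y^2-\bar y_L^2\rangle\le\sqrt{6m\sigma_L}\cdot2\sqrt\beta\le2\sqrt{3\beta}.
\]
As $T\ge8\log2$, the three estimates add up to
\[
\E\langle\xi,y^2\rangle\le23\sqrt{T(\beta+1)}\le\tfrac12(\beta+1)+265T.
\]
Thus $\E_\nu\Xi\le300T$.
\end{IEEEproof}

\begin{lemma}\label{lem:sample}
Let $\delta_1,\dots,\delta_m$ be independent Bernoulli variables with mean $p$, and let $t>0$. With probability at least $1-\mathrm e^{-t}$, every $y\in\mathcal Y$ satisfies
\[
p\|y\|^2\le3\sum_e\delta_ey_e^2+600\,(4L\log N+t).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Theta=\max_{y\in\mathcal Y}\sum_e(\frac12p-\frac32\delta_e)y_e^2$, and let $\delta'$ be an independent copy of $\delta$. Since $\frac12\delta_e'-\frac32\delta_e\le(\delta_e'-\delta_e)-\frac12|\delta_e'-\delta_e|$, Jensen's inequality gives
\[
\E\exp(\Theta/300)\le\E\exp\Big(\frac1{300}\max_{y\in\mathcal Y}\sum_e\big[(\delta_e'-\delta_e)-\tfrac12|\delta_e'-\delta_e|\big]y_e^2\Big).
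\]
Condition on the set of coordinates where $\delta$ and $\delta'$ differ. On this set the differences are independent uniform signs. Lemma~\ref{lem:signs}, applied to the projection of $\mathcal Y$ onto these coordinates, bounds the right side by $N^{4L}$. Markov's inequality finishes the proof.
\end{IEEEproof}

\subsection{Erd\H{o}s--R\'enyi Graphs}

\begin{theorem}\label{thm:random}
Let $n\ge2$, $0<p\le1$ and $\Hh\sim G(n,p)$. With probability at least $1-n^{-2}$, the following hold simultaneously for every ordering $\G$ of $\Hh$, every finite $q$ and every $s\in(0,\infty]$:
\[
\kappa_q(\G)\le\frac{Cq\log n}p,\qquad
\gamma_{q,s}(\G)\ge\frac{c\,p}{q\,\log n\,\log(2+\min\{s,n\})}.
\]
\end{theorem}
\begin{IEEEproof}
Fix nonempty vertex sets $V_1,V_2$, which may intersect, and a linear order $\prec$ on $V_1\cup V_2$. Put $k=|V_1|+|V_2|$ and
\[
\Omega=\{(j,i)\in V_2\times V_1:j\prec i\}.
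\]
Distinct elements of $\Omega$ give distinct unordered pairs, so the indicators $\delta_{ji}$ of the corresponding edges are independent. Let $\mathcal Y\subseteq\real^\Omega$ be the convex hull of the at most $2^k$ vectors $(a_ib_j)$ with $a_i,b_j\in\{-1,1\}$. By Grothendieck's inequality, $\mathcal Y$ contains $(\frac12\langle u_i,v_j\rangle)$ for all unit vectors $u_i,v_j$ of any dimension. Apply Lemma~\ref{lem:sample} with $L=\lceil2\log_2n\rceil$, $N=2^k$ and $t=k\log(4n^2)$. Except with probability $(4n^2)^{-k}$, all such vectors satisfy
\begin{equation}\label{eq:unit}
p\sum_{(j,i)\in\Omega}\langle u_i,v_j\rangle^2\le3\sum_{(j,i)\in\Omega}\delta_{ji}\langle u_i,v_j\rangle^2+C\big(|V_1|+|V_2|\big)\log n.
\end{equation}
A triple $(V_1,V_2,\prec)$ is specified by an ordered list of $k$ vertices, each tagged by $1$ or $2$. There are at most $(2n)^k$ such lists. Hence~\eqref{eq:unit} holds for all triples, except with probability at most $\sum_{k\ge2}(2n)^{-k}\le n^{-2}$.

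Fix a graph with this property and any ordering $\G$ of it. Let $P_i=a_iu_iu_i^\top$ and $R_j=b_jv_jv_j^\top$, now with $a_i,b_j\in[0,1]$. Put each $i$ into $V_1$ with probability $a_i$ and each $j$ into $V_2$ with probability $b_j$, all independently. Taking expectations in~\eqref{eq:unit} gives
\[
p\sum_{j<i}\tr(P_iR_j)\le3\sum_{(j,i)\in E}\tr(P_iR_j)+C\log n\Big(\sum_i\tr P_i+\sum_j\tr R_j\Big).
\]
For matrices of rank at most $q$, write each $P_i$ and each $R_j$ as a sum of $q$ such rank-one matrices, and add the $q^2$ resulting inequalities. Each rank-one piece occurs $q$ times in the last term, so only that term is multiplied by $q$. This proves the bound on $\kappa_q(\G)$, and Theorem~\ref{thm:main} gives the bound on $\gamma_{q,s}(\G)$.
\end{IEEEproof}

The result extends to networks in which only certain links are possible.

\begin{corollary}\label{cor:sub}
Let $\Hh_0$ be any undirected graph on $n$ vertices, and keep each of its edges independently with probability $p>0$. With probability at least $1-n^{-2}$, every ordering $\G$ of the resulting graph satisfies, for all finite $q$ and all $s$,
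\[
\gamma_{q,s}(\G)\ge\frac{c\,p}{q\,\alpha^*(\Hh_0)\,\ell\log n}.
\]
\end{corollary}
\begin{IEEEproof}
Realize the graph as $\Hh_0\cap\Hh$, where $\Hh\sim G(n,p)$ satisfies the conclusion of Theorem~\ref{thm:random}. On a clique $W$ of $\Hh_0$, this graph agrees with $\Hh$. Apply~\eqref{eq:over} to the corresponding ordering of $\Hh$ and to the function $S\mapsto f(S\cap\bigcup_{i\in W}X_i)$, which belongs to $\F_{q,s}$. By submodularity and monotonicity,
\[
\sum_{i\in W}\Delta\big(x_i|\Xin(i)\big)\le\frac{Cq\,\ell\log n}p\,f(x_1,\dots,x_n).
\]
Sum over an optimal fractional clique cover of $\Hh_0$, as in~\cite{GAHM}, and use~\eqref{eq:basic}.
\end{IEEEproof}

\section{Upper bounds}\label{sec:upper}

\subsection{Upper Bound via Colouring}

The following construction is that of Gharesifard and Smith~\cite{GS}. We record its Gaussian version as well.

\begin{proposition}\label{prop:colour}
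Let $\chi=\chi(\G)$. Then $\gamma_{q,s}(\G)\le\chi/n$ for all $q$ and $s$. For finite $s$ there is also an instance with a single term~\eqref{eq:logdet} and scalar sensors of signal-to-noise ratio $s$, on which some greedy outcome has ratio at most
\[
\frac\chi n\cdot\frac{\log(1+sn/\chi)}{\log(1+s)}.
\]
\end{proposition}
\begin{IEEEproof}
Fix an optimal colouring. Create one target for each colour and one private target for each agent. Each agent covers either the target of its colour or its private target. No in-neighbour has the same colour, so all agents may choose their colour targets. This has value $\chi$, while the private targets have value $n$.

For the second claim, replace targets by coordinates, and let a strategy with target $k$ have the matrix $s\,e_ke_k^\top$. The same choices remain greedy. By concavity their value is at most $\chi\log(1+sn/\chi)$, while the private choices give $n\log(1+s)$.
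\end{IEEEproof}

The second bound tends to $\chi/n$ as $s\to\infty$. For fixed $s$, it exceeds $\chi/n$ by a factor $O(\log\log n)$ on a uniformly random graph.

\begin{corollary}\label{cor:tight}
Fix $a<1$ and a finite $q$, and let $n^{-a}\le p\le1/2$. There is $c'=c'(a,q)>0$ such that, with probability tending to one, every ordering $\G$ of $G(n,p)$ satisfies
\[
\frac{c'}{\log(2+\min\{s,n\})}\cdot\frac{\chi(\G)}n\le\gamma_{q,s}(\G)\le\frac{\chi(\G)}n\qquad\text{for all }s\in(0,\infty].
\]
In particular, $\gamma_{q,s}(\G)=\Theta(\chi(\G)/n)=\Theta(p/\log n)$ when $s$ is fixed and finite.
\end{corollary}
\begin{IEEEproof}
In this range $\chi(G(n,p))=\Theta(np/\log n)$ with probability tending to one~\cite{Bol,Luc}. Combine Theorem~\ref{thm:random} with Proposition~\ref{prop:colour}.
\end{IEEEproof}

\begin{remark}[The independence number does not suffice]\label{rem:alpha}
Alon and Szegedy~\cite{AS} showed that for every $\eta>0$ there is a $k$ with the following property. For all large $d$, there are $n\ge d^{1/\eta}$ unit vectors $v_i\in\real^d$ such that any $k+1$ of them include an orthogonal pair. Join orthogonal pairs, so that the graph has independence number at most $k$. Let agent $i$ choose between the matrix $v_iv_i^\top$ and a private coordinate with signal-to-noise ratio one. Choosing every $v_iv_i^\top$ is a greedy outcome of value at most $d\log(1+n)$, while the optimum is $n\log2$. The ratio is thus $O(n^{\eta-1}\log n)$, although the independence number is bounded.
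\end{remark}

\subsection{Upper Bound for General Submodular Functions}

For arbitrary submodular functions, \cite{GAHM} states the upper bound $1/\alpha^*(\G)$. We do not rely on that statement, and instead give a direct argument that covers random graphs. The function below is an uncrossing construction in the style of Balcan and Harvey~\cite{BH}.

\begin{proposition}\label{prop:general}
Suppose that every $t$ vertices of $\Hh$ have fewer than $t$ common neighbours. Then there is a monotone submodular instance on which, under every ordering of $\Hh$, some greedy outcome has ratio at most $3t/n$.
\end{proposition}
\begin{IEEEproof}
Let $N(T)$ be the set of common neighbours of $T$, with $N(\emptyset)=V$. For $S\subseteq V$ define
\[
g_T(S)=3t-|T|+|S\setminus N(T)|,\qquad g(S)=\min\Big\{|S|,\ \min_{|T|\le2t}g_T(S)\Big\}.
\]
The function $g$ is monotone, $g(\emptyset)=0$ and $g(V)\le3t$. If $t\le|T|\le2t$, then $g_T(S)>|S|$. The minimum is therefore attained by $|S|$ or by some $T$ with $|T|<t$. Counting the contribution of each vertex shows that
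\begin{align*}
g_T(S)+g_{T'}(S')&\ge g_{T\cap T'}(S\cup S')+g_{T\cup T'}(S\cap S'),\\
|S|+g_T(S')&\ge|S\cap S'|+g_T(S\cup S').
\end{align*}
Together with the modularity of cardinality, these inequalities prove that $g$ is submodular.

Let $S$ consist of neighbours of $i$. We claim that $g(S\cup\{i\})\ge g(S)+1$. This is clear if $g(S\cup\{i\})=|S|+1$. Otherwise $g(S\cup\{i\})=g_T(S\cup\{i\})$ with $|T|<t$. If $i\notin N(T)$, this value is $g_T(S)+1$. If $i\in N(T)$, then $i\notin T$ and the value is $g_{T\cup\{i\}}(S)+1$. This proves the claim.

Give agent $i$ the strategies $a_i$ and $b_i$, and put $f(S)=g(\{i:a_i\in S\})+|\{i:b_i\in S\}|$. By the claim, $(a_1,\dots,a_n)$ is a greedy outcome. Its value is at most $3t$, while $(b_1,\dots,b_n)$ has value $n$.
\end{IEEEproof}

For $G(n,p)$ with $0<p\le1/2$, take $t=\lceil3\log n/\log(1/p)\rceil$. The hypothesis fails with probability at most $n^{2t}p^{t^2}\le1/n$. The worst-case ratio over all monotone submodular functions is then $O((\log n)/n)$.

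\subsection{Comparison of Lower and Upper Bounds}

Table~\ref{tab} collects the bounds for a uniformly random graph. Each entry holds up to a constant factor, with probability tending to one, for all orderings at once. The first and last rows show that the class of objectives changes the worst-case performance on a typical network by a factor of order $n/\log^2n$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lccc@{}}
\toprule
Objectives & Lower bound of~\cite{GAHM} & Lower bound proved here & Upper bound\\
\midrule
$\F_{q,s}$, with $q$ and $s$ fixed and finite & $(\log n)/n$ & $1/\log n$ & $1/\log n$\\
$\F_{q,\infty}$, with $q$ fixed and finite & $(\log n)/n$ & $1/\log^2n$ & $1/\log n$\\
$\F_{\infty,\infty}$ & $(\log n)/n$ & $1/(\sqrt n\log^2n)$ & $1/\log n$\\
All monotone submodular functions & $(\log n)/n$ & -- & $(\log n)/n$\\
\bottomrule
\end{tabular}
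\caption{Worst-case ratio of the greedy algorithm on $G(n,1/2)$.}
\label{tab}
\end{table}

\section{Conclusions and future work}

For Gaussian information gathering, the distributed greedy algorithm does not need large groups of fully informed agents, since a mixing property of the information graph suffices. With a fixed number of measurements per strategy, almost every graph attains the colouring bound of~\cite{GS} up to one logarithm, and up to a constant if the signal-to-noise ratio is bounded.

Three questions remain open. We do not know whether the factor $\ell$ is needed at high signal-to-noise ratio. For measurements of unbounded dimension, the ratio on a uniformly random graph is only known to lie between the orders $1/(\sqrt n\log^2n)$ and $1/\log n$. Finally, our proofs use the linear Gaussian structure throughout, and they do not cover the mutual information of general nonlinear or discrete sensors.

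\end{document}
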